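# An adaptive superimposed method for the mixed equilibrium problem and variational inclusion, with optimal deterministic rates under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Wong proved that a superimposed iteration converges strongly to the minimum norm common solution $x^*$ of a monotone mixed equilibrium problem and a variational inclusion, when the forward operators are inverse strongly monotone. We add inner loops to their iteration and let it choose its own weights and loop lengths. Under their hypotheses on the data, and from any starting point with $\|y_0-x^*\|\le\|x^*\|$, the new method satisfies an error estimate that always tends to zero. If the two problems have Hölder error bounds with exponent $p$, and the intersection of their solution sets has one with exponent $q$, the error after $N$ evaluations is $O(N^{-pq/(2+2p-2pq)})$. The method uses neither $p$ nor $q$. In infinite dimension, no deterministic method has a better worst-case order. An example shows that the original iteration can be polynomially slower for every choice of its weights.

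**Keywords:** Mixed equilibrium problem; Variational inclusion; Minimum norm solution; Error bound; Oracle complexity.

**Mathematics Subject Classification:** 47J25; 47H05; 47H09; 65K15; 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:C\to H$ and $R:H\to2^H$, the variational inclusion asks for $x\in C$ with

$$0\in Ax+Rx. \tag{1.1}$$

Given $B:C\to H$ and $F,G:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with

$$F(x,y)+G(x,y)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

We denote the two solution sets by $Z_1$ and $Z_2$, and look for the point $x^*$ of least norm in $\Gamma=Z_1\cap Z_2$.

Yao, Liou and Wong [19] treated this problem by the superimposed iteration

$$y_{n+1}=T_\mu(I-\mu B)J_\lambda^R\big((1-\alpha_n)I-\lambda A\big)y_n, \tag{1.3}$$

where $J_\lambda^R$ and $T_\mu$ are the resolvents of $R$ and $F+G$. Under the assumptions recalled in Section 3, they showed that $y_n\to x^*$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. They also proved the convergence of an implicit version. Neither theorem estimates the error.

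The scheme (1.3) is of the type introduced by Halpern [6]. For averaged and strongly quasi-nonexpansive mappings, such schemes are known to converge without a condition on $\alpha_{n+1}/\alpha_n$; see Suzuki [17] and Aoyama and Kohsaka [1]. Most quantitative results concern residuals. Sabach and Shtern [16] and Lieder [11] obtained the rate $O(1/n)$ for one nonexpansive mapping. Diakonikolas [5] and Park and Ryu [15] studied its optimality and restarted versions. Leuştean and Pinto [10] gave residual rates for an alternating scheme with two mappings.

Rates for $\|y_n-x^*\|$ depend on the regularity of the problem. Let $\rho_i(x)$ be the forward–backward residual of the $i$-th problem, defined in Section 3, and put $h(x)=\max_i d(x,Z_i)$. The Hölder error bounds with constant $K\ge1$ and exponents $p,q\in(0,1]$ are

$$d(x,Z_i)\le K\big(\rho_i(x)+\rho_i(x)^p\big)\quad(i=1,2),\qquad d(x,\Gamma)\le K\big(h(x)+h(x)^q\big). \tag{1.4}$$

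Under a linear error bound, Pang [14] obtained a rate for a generalization of Haugazeau's method [7]. The closest result we know is due to Barros, Behling, Guigues and Santos [2]. In a finite-dimensional setting that corresponds to $p=1$, they bound the error of Halpern's iteration by $O(\alpha_n^{q/(4-2q)})$. When $p<1$, one can merge the inequalities (1.4) into one with exponent $pq$. This kind of analysis then gives $O(n^{-pq/(4-2pq)})$ for (1.3); see Remark 3.8.

We show that merging the two inequalities loses a power of $n$, and we determine the best possible order. All our results use the hypotheses of [19] on the data.

- Theorem 3.3 gives an error estimate for a family of iterations containing (1.3). It implies both convergence theorems of [19].
- Theorem 3.5, the main result, concerns an adaptive member of this family, started at a point with $\|y_0-x^*\|\le\|x^*\|$. It gives an estimate that tends to zero without any regularity assumption.
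- Under (1.4), this estimate is $O(N^{-pq/(2+2p-2pq)})$ after $N$ evaluations (Corollary 3.6). The order exceeds $pq/(4-2pq)$ whenever $p<1$. The method does not know $K$, $p$, $q$ or $\|x^*\|$, and loses no logarithmic factor.
- In infinite dimension, this order is optimal among deterministic methods for all $p$ and $q$ (Theorem 3.7).

Several ingredients come from earlier work. The inner loop is Halpern's iteration, and Lemma 2.5(a) is the estimate of [11], proved with a potential function as in [5, 15]. Keeping an increasing lower bound for $\|x^*\|$ is the idea behind Haugazeau's method. Adaptive weights of a different kind appear in [8]. The rule for the loop lengths resembles the lazy greedy rule of Minoux [12]. The function $\varepsilon$ below plays the role of the distance functions of regularization theory [9]. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [13].

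## 2 Preliminaries

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. It is *firmly nonexpansive* if this holds with $\alpha=1$. The resolvent $J_\lambda^R=(I+\lambda R)^{-1}$ of a maximal monotone operator $R$ is a firmly nonexpansive mapping of $H$ into $\operatorname{dom}R$.

We impose on $F$ and $G$ the conditions used in [19].

**(F)** $F$ vanishes on the diagonal, and $F(x,y)+F(y,x)\le0$. Each $F(x,\cdot)$ is convex and weakly lower semicontinuous. Moreover, $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$.

**(G)** $G$ vanishes on the diagonal, and $G(x,y)+G(y,x)\le0$. It is weakly upper semicontinuous in the first variable and convex in the second.

**(H)** For all $\mu>0$ and $x\in C$, there are a bounded set $D\subset C$ and $a\in D$ such that $-F(a,z)+G(z,a)+\mu^{-1}\langle a-z,z-x\rangle<0$ for $z\in C\setminus D$.

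Applying (H) with $2\mu$ and enlarging $D$ shows that it also holds for $x\in H$.

**Lemma 2.1** ([4]). *Assume (F), (G) and (H), and let $\mu>0$. For each $x\in H$, exactly one point $z=T_\mu x$ of $C$ satisfies*

$$F(z,y)+G(z,y)+\mu^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $T_\mu$ is firmly nonexpansive.*

**Lemma 2.2** (see [3, Chapter 4]). *If $A$ is $\alpha$-inverse strongly monotone and $0<\lambda\le2\alpha$, then $I-\lambda A$ is nonexpansive. If $S:C\to C$ is nonexpansive, then $\operatorname{Fix}(S)$ is closed and convex, and $x_n\rightharpoonup x$ together with $x_n-Sx_n\to0$ implies $Sx=x$.*

**Lemma 2.3** ([18]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\sigma_n\to0$. Then $s_n\to0$.*

**Lemma 2.4.** *Let $J:H\to C$ be firmly nonexpansive, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $z=J(z-\lambda Az)$ with $\lambda>0$. For $y\in C$ and $t\ge0$, the point $u=J((1-t)y-\lambda Ay)$ satisfies*

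$$\|u-z\|^2\le(1-t)\|y-z\|^2+t(\|z\|^2-\|y\|^2)-\Big(1-\frac{\lambda}{2\alpha}\Big)\|u-y\|^2+2t\|y\|\|u-y\|.$$

*Proof.* Firm nonexpansivity gives

$$\langle u-z,u-y\rangle\le-t\langle y,u-z\rangle-\lambda\langle Ay-Az,u-z\rangle.$$

The left side equals $\frac12(\|u-z\|^2+\|u-y\|^2-\|y-z\|^2)$. On the right side we use

$$\langle Ay-Az,u-z\rangle\ge\alpha\|Ay-Az\|^2-\|Ay-Az\|\|u-y\|\ge-\frac{\|u-y\|^2}{4\alpha}$$

and

$$-2\langle y,u-z\rangle\le\|z\|^2-\|y\|^2-\|y-z\|^2+2\|y\|\|u-y\|. \qquad\square$$

For a nonexpansive mapping $S:C\to C$, define $S^{[k]}:C\to C$ by

$$S^{[0]}x=x,\qquad S^{[j+1]}x=S\Big(\frac{x+jS^{[j]}x}{j+1}\Big).$$

Thus $S^{[1]}=S$, and computing $S^{[k]}x$ takes $k$ evaluations of $S$. The next lemma says that $S^{[k]}$ behaves like a resolvent of $I-S$ with parameter of order $k$.

**Lemma 2.5.** *Let $k\ge1$, $x\in C$, $w=S^{[k]}x$ and $z\in\operatorname{Fix}(S)$. Then*

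(a) $\displaystyle\|w-Sw\|\le\frac{2}{k+1}\|x-w\|$;

(b) $\displaystyle\|w-z\|^2\le\|x-z\|^2-\frac{k-1}{3(k+1)}\|x-w\|^2$.

*Proof.* After a translation we may take $x=0$. Put $w_j=S^{[j]}x$, $v_j=\frac{j}{j+1}w_j$ and $d_j=v_j-Sv_j=v_j-w_{j+1}$. Set

$$E_j=(j+1)\big((j+2)\|d_j\|^2+2\langle d_j,w_{j+1}\rangle\big)=j\big((j+1)\|d_j\|^2+2\langle d_j,w_j\rangle\big).$$

For $j\ge1$, nonexpansivity gives $\|d_j-d_{j-1}\|^2\le2\langle d_j-d_{j-1},v_j-v_{j-1}\rangle$. Since $v_j-v_{j-1}=-w_j/(j+1)-d_{j-1}$, this reads

$$(j+1)(\|d_j\|^2-\|d_{j-1}\|^2)+2\langle d_j-d_{j-1},w_j\rangle\le0,$$

that is, $E_j\le E_{j-1}$. As $E_0=0$, the two expressions for $E_j$ yield

$$\|d_j\|\le\frac{2\|w_{j+1}\|}{j+2}\quad(j\ge0),\qquad\|d_j\|\le\frac{2\|w_j\|}{j+1}\quad(j\ge1).$$

The first inequality proves (a), because $\|w_k-Sw_k\|\le\|v_{k-1}-w_k\|=\|d_{k-1}\|$.

The second gives $\|w_{j+1}\|\le\frac{j+2}{j+1}\|w_j\|$. Hence $\|w_j\|\ge\frac{j+1}{k+1}\|w_k\|$ for $1\le j\le k$. We also have

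$$(j+1)\|w_{j+1}-z\|^2\le(j+1)\|v_j-z\|^2=\|z\|^2+j\|w_j-z\|^2-\frac{j}{j+1}\|w_j\|^2.$$

Summing over $0\le j<k$, we get

$$k\|w_k-z\|^2\le k\|z\|^2-\frac{\|w_k\|^2}{(k+1)^2}\sum_{j=1}^{k-1}j(j+1).$$

The last sum equals $(k-1)k(k+1)/3$, and (b) follows. $\square$

## 3 Results

Our standing assumptions are those of [19].

1. $A,B:C\to H$ are inverse strongly monotone with constants $\alpha$ and $\beta$, and $0<\lambda<2\alpha$, $0<\mu<2\beta$.
2. $R$ is maximal monotone and $\operatorname{dom}R\subset C$.
3. Conditions (F), (G) and (H) hold.
4. $\Gamma\ne\emptyset$.

The mappings $S_1=J_\lambda^R(I-\lambda A)$ and $S_2=T_\mu(I-\mu B)$ are nonexpansive self-mappings of $C$, and $\operatorname{Fix}(S_i)=Z_i$. Thus $\Gamma$ is closed and convex, and $x^*$ is well defined. We write

$$\rho_i(x)=\|x-S_ix\|,\qquad r=\|x^*\|,\qquad\theta=\min\Big\{\frac19,\ \frac12\Big(1-\frac{\lambda}{2\alpha}\Big),\ 1-\frac{\mu}{2\beta}\Big\}.$$

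We measure the difficulty of the problem by how far its optimal value drops when the constraints are replaced by penalties. For $\kappa,\nu\ge1$ and $v,w\in C$, let

$$P_{\kappa,\nu}(v,w)=\|v\|+\nu\|v-w\|+\kappa\nu\big(\rho_1(v)+\rho_2(w)\big),\qquad\varepsilon(\kappa,\nu)=r-\inf_{v,w\in C}P_{\kappa,\nu}(v,w).$$

Here $\kappa$ reflects the conditioning of the individual problems, and $\nu$ that of their intersection.

**Lemma 3.1.**

(a) *We have $0\le\varepsilon(\kappa,\nu)\le\varepsilon(1,\nu)$, and $\varepsilon(1,\nu)\to0$ as $\nu\to\infty$.*

(b) *Let $a,a'\ge0$. Suppose that $d(x,Z_i)\le\kappa\rho_i(x)+a$ for $i=1,2$ and $d(x,\Gamma)\le\nu h(x)+a'$, whenever $x\in C$ and $\|x\|\le r$. Then $\varepsilon(\kappa,\nu)\le\nu a+a'$.*

*Proof.* (a) The inequalities follow from $P_{\kappa,\nu}(x^*,x^*)=r$ and $P_{\kappa,\nu}\ge P_{1,\nu}$. If the limit fails, there are $\gamma>0$, $\nu_n\to\infty$ and $v_n,w_n\in C$ with $P_{1,\nu_n}(v_n,w_n)\le r-\gamma$. Then $\|v_n\|\le r-\gamma$, while $\|v_n-w_n\|$, $\rho_1(v_n)$ and $\rho_2(w_n)$ tend to zero. By Lemma 2.2, a weak cluster point of $\{v_n\}$ belongs to $\Gamma$. Its norm is less than $r$, a contradiction.

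(b) Only pairs with $P_{\kappa,\nu}(v,w)<r$ need to be considered. They satisfy $\|v\|,\|w\|<r$, so

$$h(v)\le\|v-w\|+\kappa(\rho_1(v)+\rho_2(w))+a.$$

Hence $r\le\|v\|+d(v,\Gamma)\le P_{\kappa,\nu}(v,w)+\nu a+a'$. $\square$

Given $y_0\in C$, weights $\alpha_n\in[0,1-\frac{\lambda}{2\alpha}]$ and integer lengths $k_n\ge1$, we consider the method

$$u_n=J_\lambda^R\big((1-\alpha_n)I-\lambda A\big)y_n,\qquad v_n=S_1^{[k_n-1]}u_n,\qquad y_{n+1}=S_2^{[k_n]}v_n. \tag{3.1}$$

For $k_n\equiv1$ this is (1.3). Computing $y_n$ takes

$$N_n=k_0+\dots+k_{n-1}$$

evaluations of each of $A$, $B$, $J_\lambda^R$ and $T_\mu$. We set

$$\Delta_n=\big(\|y_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-y_{n+1}\|^2\big)^{1/2}.$$

**Lemma 3.2.** *Let $\kappa,\nu\ge1$ and $L_n=\nu\max\{1,\kappa/k_n\}$. Then*

$$\|y_{n+1}-x^*\|^2\le(1-\alpha_n)\|y_n-x^*\|^2+\alpha_nr^2, \tag{3.2}$$

$$\|y_{n+1}-x^*\|^2\le(1-\alpha_n)\|y_n-x^*\|^2+\alpha_n(r^2-\|y_n\|^2)+\frac{\alpha_n^2\|y_n\|^2}{\theta}-\theta\Delta_n^2, \tag{3.3}$$

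$$r^2-\|y_n\|^2\le2r\varepsilon(\kappa,\nu)+14rL_n\big(\Delta_n+\alpha_n\|y_n\|\big). \tag{3.4}$$

*Proof.* For $i=1,2$, $k\ge0$ and $x\in C$, we have

$$\|S_i^{[k]}x-x^*\|^2\le\|x-x^*\|^2-\theta\|x-S_i^{[k]}x\|^2.$$

This is trivial for $k=0$. It follows from Lemma 2.4 with $t=0$ for $k=1$, and from Lemma 2.5(b) for $k\ge2$.

We apply it to the last two steps of (3.1), and Lemma 2.4 to the first. With $c=1-\frac{\lambda}{2\alpha}$, the quantity

$$-c\|u_n-y_n\|^2+2\alpha_n\|y_n\|\|u_n-y_n\|$$

is at most $\alpha_n^2\|y_n\|^2/c\le\alpha_n\|y_n\|^2$. This gives (3.2). Since $c\ge2\theta$, it is also at most $\alpha_n^2\|y_n\|^2/\theta-\theta\|u_n-y_n\|^2$. This gives (3.3).

By Lemma 2.5(a), $\rho_2(y_{n+1})\le2\Delta_n/k_n$, and $\rho_1(v_n)\le2\Delta_n/k_n$ if $k_n\ge2$. If $k_n=1$, then $v_n=u_n$ and

$$\rho_1(v_n)\le\|u_n-S_1y_n\|+\|S_1y_n-S_1u_n\|\le\alpha_n\|y_n\|+\Delta_n.$$

In both cases,

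$$r-\varepsilon(\kappa,\nu)\le P_{\kappa,\nu}(v_n,y_{n+1})\le\|y_n\|+(2+\nu)\Delta_n+\frac{\kappa\nu}{k_n}\big(4\Delta_n+\alpha_n\|y_n\|\big).$$

The right side is at most $\|y_n\|+7L_n(\Delta_n+\alpha_n\|y_n\|)$. Since $r^2-\|y_n\|^2\le2r(r-\|y_n\|)$, we obtain (3.4). $\square$

We first treat prescribed weights.

**Theorem 3.3.** *Let $\{y_n\}$ be generated by (3.1), and put $Y=r+\max\{r,\|y_0-x^*\|\}$. For every $n$ and all $\kappa,\nu\ge1$,*

$$\|y_{n+1}-x^*\|^2\le(1-\alpha_n)\|y_n-x^*\|^2+\alpha_n\Big(2r\varepsilon(\kappa,\nu)+\frac{64Y^2}{\theta}L_n^2\alpha_n\Big). \tag{3.5}$$

*In particular, if $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $y_n\to x^*$ for any lengths $k_n$.*

*Proof.* By (3.2) and induction, $\|y_n\|\le Y$. Substitute (3.4) into (3.3) and use

$$14\alpha_nrL_n\Delta_n-\theta\Delta_n^2\le49\alpha_n^2r^2L_n^2/\theta.$$

The coefficient of $\alpha_n^2$ is then at most $(49+14+1)Y^2L_n^2/\theta$, which proves (3.5). For the last assertion, take $\kappa=1$ and $\nu=\alpha_n^{-1/4}$ whenever $\alpha_n>0$, and apply Lemmas 3.1(a) and 2.3. $\square$

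**Remark 3.4.** With $k_n\equiv1$, Theorem 3.3 contains [19, Theorem 3.2]. The point $x_t$ of the implicit method in [19] is a stationary point of (1.3) with $\alpha_n\equiv t$. So (3.2) gives $\|x_t-x^*\|\le r$, and (3.5) gives

$$\|x_t-x^*\|^2\le\inf_{\kappa,\nu\ge1}\big(2r\varepsilon(\kappa,\nu)+256\,\theta^{-1}r^2\kappa^2\nu^2t\big).$$

This is a quantitative form of the convergence $x_t\to x^*$ in [19, Theorem 3.1].

We now let the method choose $\alpha_n$ and $k_n$. Put $b_0=0$, and define

$$\alpha_n=\frac{\theta}{2}\max\Big\{0,\ 1-\frac{b_n}{\|y_n\|^2}\Big\},\qquad\pi_n=\frac{\alpha_n^2\|y_n\|^2}{\theta}+\theta\Delta_n^2,\qquad b_{n+1}=b_n+\pi_n, \tag{3.6}$$

with $\alpha_n=0$ if $y_n=0$.

A length $k\in\{1,2,4,\dots\}$ is *admissible* at step $n$ if $k\le\max\{1,N_n/8\}$. Its *score* is $\pi_l/k$, where $l<n$ is the most recent step with $k_l=k$. A length that has not yet been used has score $+\infty$. The rule is

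$$k_n=\text{an admissible length of largest score}, \tag{3.7}$$

with ties broken in favour of the shortest.

We require a starting point $y_0\in C$ with $\|y_0-x^*\|\le r$. One can take $y_0=0$ if $0\in C$. In general, one can take the point of $C$ nearest to the origin, or any one of the points $x_t$ of Remark 3.4.

**Theorem 3.5.** *Let $y_0\in C$ satisfy $\|y_0-x^*\|\le r$, and let $\{y_n\}$ be generated by (3.1), (3.6) and (3.7). Then, for all $n\ge1$,*

$$\|y_n-x^*\|^2\le r^2-b_n\le\inf_{\kappa,\nu\ge1}\max\Big\{4r\varepsilon(\kappa,\nu),\ \frac{2^{16}}{\theta}\,\frac{r^2\kappa\nu^2}{N_n}\Big\}. \tag{3.8}$$

*The right side tends to zero. Thus $y_n\to x^*$ strongly, and the computable numbers $b_n$ increase to $\|x^*\|^2$.*

*Proof.* Write $\Theta_n=r^2-b_n$. This sequence is nonincreasing, and $\Theta_0=r^2$.

**Step 1.** We prove that $\|y_n-x^*\|^2\le\Theta_n$.

Since $b_n\ge0$, we have $0\le\alpha_n\le\theta/2$, so Lemma 3.2 applies. The definition of $\alpha_n$ gives

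$$\alpha_n(\|y_n\|^2-b_n)=2\alpha_n^2\|y_n\|^2/\theta.$$

The assertion holds for $n=0$. If it holds for $n$, then (3.3) yields

$$\|y_{n+1}-x^*\|^2\le\Theta_n-\alpha_n(\|y_n\|^2-b_n)+\frac{\alpha_n^2\|y_n\|^2}{\theta}-\theta\Delta_n^2=\Theta_{n+1}.$$

It follows that $\Theta_n\ge0$ and $\|y_n\|\le2r$. The theorem is now clear if $r=0$, so assume $r>0$. Fix $\kappa,\nu\ge1$ and write $\varepsilon=\varepsilon(\kappa,\nu)$.

**Step 2.** We show that

$$\Theta_l\le2r\varepsilon+20r\nu\sqrt{\pi_l/\theta}\qquad\text{whenever }k_l\ge\kappa. \tag{3.9}$$

By (3.6), $\Delta_l\le\sqrt{\pi_l/\theta}$ and $\alpha_l\|y_l\|\le\theta\sqrt{\pi_l/\theta}$. As $L_l=\nu$ and $14(1+\theta)\le16$, inequality (3.4) gives

$$r^2-\|y_l\|^2\le2r\varepsilon+16r\nu\sqrt{\pi_l/\theta}.$$

Moreover,

$$\|y_l\|^2-b_l\le2\alpha_l\|y_l\|^2/\theta\le4r\sqrt{\pi_l/\theta}.$$

Adding these two inequalities proves (3.9).

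**Step 3.** With $\Lambda=3200\,r^2\kappa\nu^2/\theta$, we prove by strong induction on $n\ge1$ that

$$\Theta_n\le\max\{4r\varepsilon,\ 16\Lambda/N_n\}. \tag{3.10}$$

If $N_n\le64\kappa$, this follows from $\Theta_n\le r^2$. So suppose that $N_n>64\kappa$ and $\Theta_n>4r\varepsilon$. Let $\hat k$ be the power of two in $[\kappa,2\kappa)$, and put $E=\Theta_n^2/\Lambda$.

If $l<n$ and $k_l=\hat k$, then $\Theta_l-2r\varepsilon\ge\Theta_n/2$, and (3.9) gives

$$\frac{\pi_l}{\hat k}\ge\frac{\theta\,\Theta_n^2}{1600\,r^2\nu^2\hat k}\ge E.$$

Hence the score of $\hat k$ is at least $E$ at every step before $n$.

All lengths used before step $n$ are at most $N_n/8$. Let $m$ be the least index with $N_m\ge N_n/4$. Then $N_m\le N_n/2$, so $1\le m<n$. Also $N_m/8>2\kappa$, so $\hat k$ is admissible from step $m$ on. By (3.7), every length chosen at a step in $[m,n)$ has score at least $E$ when it is chosen.

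Call $l\in[m,n)$ *repeated* if the length $k_l$ is used again before step $n$. At its next use, the score of this length is $\pi_l/k_l$. Therefore $\pi_l\ge Ek_l$ for every repeated $l$.

The other steps in $[m,n)$ have distinct lengths. These are powers of two not exceeding $N_n/8$, so their sum is at most $N_n/4$. Consequently,

$$\Theta_m\ge\sum_{l=m}^{n-1}\pi_l\ge E\Big(N_n-N_m-\frac{N_n}{4}\Big)\ge\frac{\Theta_n^2N_n}{4\Lambda}.$$

Since $\Theta_m\ge\Theta_n>4r\varepsilon$, the induction hypothesis gives $\Theta_m\le16\Lambda/N_m\le64\Lambda/N_n$. Thus $\Theta_n^2\le256\Lambda^2/N_n^2$, which is (3.10).

**Step 4.** The iterates do not depend on $\kappa$ or $\nu$, and $16\cdot3200<2^{16}$. So (3.10) implies (3.8). Finally, $N_n\ge n$. Taking $\kappa=1$ and $\nu=N_n^{1/4}$, we see from Lemma 3.1(a) that the bound tends to zero. $\square$

**Corollary 3.6.** *Let $\{y_n\}$ be as in Theorem 3.5.*

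(a) *If $d(x,Z_i)\le\kappa\rho_i(x)$ for $i=1,2$ and $d(x,\Gamma)\le\nu h(x)$ for all $x\in C$ with $\|x\|\le r$, where $\kappa,\nu\ge1$, then*

$$\|y_n-x^*\|\le256\,r\nu\sqrt{\kappa/(\theta N_n)}.$$

(b) *If (1.4) holds for all $x\in C$ with $\|x\|\le r$, then*

$$\|y_n-x^*\|\le c\,N_n^{-pq/(2+2p-2pq)},$$

*where $c$ depends only on $K$, $r$ and $\theta$.*

*Proof.* In case (a), Lemma 3.1(b) gives $\varepsilon(\kappa,\nu)=0$.

In case (b), let $0<\delta\le1$. For $t\ge0$ we have $t^p\le\delta+\delta^{1-1/p}t$ and $t^q\le\delta^q+\delta^{q-1}t$. So Lemma 3.1(b), with $a=K\delta$ and $a'=K\delta^q$, gives

$$\varepsilon(\kappa,\nu)\le3K^2\delta^q\qquad\text{for }\kappa=2K\delta^{1-1/p},\quad\nu=2K\delta^{q-1}. \tag{3.11}$$

Take $\delta=N_n^{-p/(1+p-pq)}$. Then $\kappa\nu^2/N_n=8K^3\delta^q$, and (3.8) gives the result. $\square$

We next show that both estimates have the best possible order. A *deterministic method with $N$ calls* makes at most $N$ requests for a value of $A$, $B$, $J_s^R$ or $T_s$, and then returns a point $\hat x\in H$. The requests, the parameters $s>0$ and the output may depend in any way on the earlier answers. The method may know all the constants in the next statement.

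**Theorem 3.7.** *Let $C=H$ be infinite-dimensional, let $\alpha=\beta=\lambda=\mu=1$, and fix a deterministic method with $N\ge1$ calls. In each of the following cases there are data that satisfy the standing assumptions, have $1\le r\le\sqrt2$, and have the stated properties.*

(a) *Let $\kappa,\nu\ge1$ and $\kappa\nu^2\le2N$. The bounds $d(x,Z_i)\le6\kappa\rho_i(x)$ and $d(x,\Gamma)\le5\nu h(x)$ hold on $H$, and*

$$\|\hat x-x^*\|\ge\tfrac12\,\nu\sqrt{\kappa/N}.$$

(b) *Let $p,q\in(0,1]$. The bounds (1.4) hold on $H$ with $K=3$, and*

$$\|\hat x-x^*\|\ge\tfrac12\,N^{-pq/(2+2p-2pq)}.$$

*Proof.* Let $\kappa$ and $\nu$ be as in (a), and put $M=2N$ and $\delta=\kappa\nu/M$. We take $R=0$ and $F=G=0$, so all resolvents are the identity.

Let $e,e',f_1,\dots,f_M$ be orthonormal. The vectors $f_j$ will be specified in Step 4. Denote the corresponding coordinates of $x$ by $\xi(x),\eta(x),x_1,\dots,x_M$.

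**Step 1.** We construct $A$ and $B$.

Let

$$Z_2=\{x:0\le\eta(x)\le\delta,\ \xi(x)\ge1+\nu\eta(x)\},$$

and put $B=I-P_{Z_2}$, where $P_{Z_2}$ is the metric projection. Then $B$ is firmly nonexpansive, the solution set of (1.2) is $Z_2$, and $\rho_2(x)=d(x,Z_2)$.

For $1\le j\le M$, define

$$g_j(x)=\frac{\delta-\eta(x)}{\sqrt\kappa}-x_j,\qquad m_j=\max\{0,g_1,\dots,g_j\},\qquad c_j=m_j-m_{j-1},$$

with $m_0=0$. Let $Q=\{x:\eta(x)\ge0,\ x_1,\dots,x_M\ge0\}$, and set

$$A_0x=-\sum_{j=1}^Mc_j(x)\Big(\frac{e'}{\sqrt\kappa}+f_j\Big),\qquad A=\tfrac13(A_0+I-P_Q).$$

We have $c_j\ge0$, $m_j\ge g_j$ and $c_j(m_j-g_j)=0$. Let a bar denote the difference of the values at two points $x$ and $y$. These relations imply $\bar c_j(\bar m_j-\bar g_j)\le0$. Hence

$$\langle A_0x-A_0y,x-y\rangle=\sum_j\bar c_j\bar g_j\ge\sum_j\bar c_j\bar m_j=\frac12\sum_j\bar c_j^{\,2}+\frac12\bar m_M^{\,2}\ge\frac12\|A_0x-A_0y\|^2.$$

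The mapping $I-P_Q$ is firmly nonexpansive, and $\frac12\|a\|^2+\|b\|^2\ge\frac13\|a+b\|^2$. It follows that $A$ is $1$-inverse strongly monotone.

Both $A_0x$ and $x-P_Qx$ are combinations of $e',f_1,\dots,f_M$ with nonpositive coefficients. Therefore

$$3\rho_1(x)=3\|Ax\|\ge\max\{d(x,Q),\ m_M(x)/\sqrt\kappa\}, \tag{3.12}$$

and $Z_1=\{x\in Q:m_M(x)=0\}$.

**Step 2.** We prove that

$$d(x,Z_1)\le3\rho_1(x)+\min\{\delta,3\kappa\rho_1(x)\},\qquad d(x,\Gamma)\le3h(x)+\nu\min\{\delta,2h(x)\}. \tag{3.13}$$

Let $y=P_Qx$. Then $m_M(y)\le\min\{\delta/\sqrt\kappa,\ m_M(x)\}$, and $y+\sqrt\kappa\,m_M(y)e'\in Z_1$. With (3.12), this gives the first inequality.

For the second, let $x'=P_{Z_1}x$ and $x''=P_{Z_2}x$. Let $z$ be the point obtained from $x$ by changing its coordinates to

$$z_j=x'_j,\qquad\eta(z)=\min\{\eta(x'),\delta\},\qquad\xi(z)=\max\{\xi(x''),\,1+\nu\eta(z)\}.$$

Then $z\in\Gamma$. The change in the span of the $f_j$ has norm at most $h(x)$. The number $\eta(z)$ lies between $\eta(x')$ and $\eta(x'')$, so $|\eta(z)-\eta(x)|\le h(x)$. Finally,

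$$|\xi(z)-\xi(x)|\le h(x)+\nu|\eta(z)-\eta(x'')|\le h(x)+\nu\min\{\delta,2h(x)\}.$$

This proves (3.13), and with it the error bounds in (a).

**Step 3.** We compute $x^*$.

Among the points of $\Gamma$ with $\eta(x)=t\in[0,\delta]$, the least squared norm is

$$(1+\nu t)^2+t^2+M(\delta-t)^2/\kappa.$$

This convex function of $t$ has derivative $2\nu-2M\delta/\kappa=0$ at $t=0$. Hence

$$x^*=e+\frac{\delta}{\sqrt\kappa}\sum_{j=1}^Mf_j,\qquad r^2=1+\frac{\kappa\nu^2}{M}\le2.$$

**Step 4.** We choose the vectors $f_j$ while the method runs.

Fix $e$ and $e'$. This determines $B$. By adding dummy calls, we may assume that $A$ is requested at exactly $N$ points $z^1,\dots,z^N$. When $z^l$ is announced, choose a unit vector $f_l$ orthogonal to $e,e',f_1,\dots,f_{l-1}$ and $z^1,\dots,z^l$. Every later $f_j$ will also be orthogonal to $z^l$.

It follows that $g_j(z^l)=g_l(z^l)$, and hence $c_j(z^l)=0$, for $j>l$. The vector $z^l-P_Qz^l$ has no component along these $f_j$ either. So $Az^l$ is determined by the vectors already chosen, and the call can be answered consistently.

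Once $\hat x$ is returned, choose orthonormal $f_{N+1},\dots,f_M$ orthogonal to $\hat x$, to all $z^l$ and to all vectors chosen before. Then

$$\|\hat x-x^*\|^2\ge\frac{N\delta^2}{\kappa}=\frac{\kappa\nu^2}{4N}.$$

This proves (a).

**Step 5.** We deduce (b).

Take $\delta=M^{-p/(1+p-pq)}$, $\kappa=\delta^{1-1/p}$ and $\nu=\delta^{q-1}$. Then $\kappa,\nu\ge1$, $\kappa\nu/M=\delta$ and $\kappa\nu^2/M=\delta^q\le1$. So the construction applies. Since

$$\min\{\delta,3\kappa t\}\le\delta^{1-p}(3\kappa t)^p\le3t^p,\qquad\nu\min\{\delta,2t\}\le\nu\delta^{1-q}(2t)^q\le2t^q,$$

the inequalities (3.13) give (1.4) with $K=3$. As $pq\le1+p-pq$, Step 4 yields

$$\|\hat x-x^*\|^2\ge\tfrac12\delta^q\ge\tfrac14N^{-pq/(1+p-pq)}. \qquad\square$$

**Remark 3.8.** The adaptive method makes $4N_n$ calls to compute $y_n$, and $N_{n+1}\le2N_n$ for $n\ge1$. So, started at $0$, it matches both bounds of Theorem 3.7 up to constant factors for every budget $N\ge4$. We have not optimized these factors. The lower bound makes no claim about randomized methods, or about subclasses such as gradient mappings.

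For the original iteration (1.3), we have $L_n=\kappa\nu$. So (3.5) contains $\kappa^2\nu^2$ where (3.8) contains $\kappa\nu^2$. Under (1.4), apply (3.11) with $\delta=\alpha_n^{p/(2-pq)}$. The last term of (3.5) becomes $O(\alpha_n^{1+pq/(2-pq)})$. For $\alpha_n=2/(n+n_0)$ with $n_0$ large, induction then gives $\|y_n-x^*\|=O(n^{-pq/(4-2pq)})$.

When $p=1$, this is the order found in [2]. When $p<1$, it is worse than Corollary 3.6(b). For instance, for $p=\frac12$ and $q=1$ the two estimates are $n^{-1/6}$ and $N^{-1/4}$.

Our last example shows that the difference between the two methods is not only a matter of estimates.

**Example 3.9.** Let $C=H$ be the complex space $\ell^2$, regarded as a real Hilbert space. Take $R=0$, $F=G=0$ and $\lambda=\mu=1$. Fix $0<s<1$. For $j\ge1$, put $\tau_j=2^{-j}$, $x_j^*=\tau_j^s$, and

$$(Ax)_j=\tau_j\Big(\tau_j+i\sqrt{1-\tau_j^2}\Big)(x_j-x_j^*),\qquad(Bx)_j=i\operatorname{Im}x_j.$$

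Both mappings are $1$-inverse strongly monotone, and $\Gamma=\{x^*\}$.

Start (1.3) at $y_0=0$, with any weights $\alpha_n\in[0,\frac12]$. This range includes all the weights allowed in [19]. The iterates are real, and

$$y_{n+1,j}=(1-\alpha_n-\tau_j^2)y_{n,j}+\tau_j^2x_j^*.$$

Hence $0\le y_{n,j}\le n\tau_j^2x_j^*$. Choosing $j$ with $\frac1{8n}<\tau_j^2\le\frac1{2n}$, we find

$$\|y_n-x^*\|^2\ge\frac{n^{-s}}{32},\qquad n\ge1.$$

On the other hand, for $\|x\|\le r$ and $m\ge1$, the Cauchy–Schwarz inequality gives

$$r(r-\|x\|)\le r^2-\|x\|^2\le2\Big(\sum_{j\le m}\tau_j^{2s-2}\Big)^{1/2}\rho_1(x)+\sum_{j>m}\tau_j^{2s}.$$

So $\varepsilon(c\,2^{(1-s)m},1)\le c\,2^{-2sm}$, where $c\ge1$ depends only on $s$. Choose $m$ with $2^{(1+s)m}$ comparable to $N_n$. By Theorem 3.5, the adaptive method started at $0$ satisfies

$$\|y_n-x^*\|^2=O\big(N_n^{-2s/(1+s)}\big).$$

Since $2s/(1+s)>s$, it is polynomially faster on this problem than (1.3) with any such weights.
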